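# BACKFITTING ADAPTIVE VARYING-COEFFICIENT LINEAR MODELS: ASYMPTOTIC THEORY FOR THE FIXED POINTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The index of an adaptive varying-coefficient linear model is computed by a backfitting iteration that trims the data according to the current index. We ask whether this iteration converges. We study it in a shrinking neighbourhood of the true index, with an undersmoothed local linear fit, bounded geometrically β-mixing regressors, and i.i.d. errors independent of the regressors. Under smoothness, moment and non-degeneracy conditions, the late iterates are root-$n$ consistent and asymptotically normal. Yet the number of fixed points does not tend to one. It converges in law to a non-degenerate variable with mean one, and with positive limiting probability the iteration converges from no starting value in the neighbourhood. For two regressors and symmetric errors we obtain this probability explicitly, and show that it tends to $1/2$ as the noise grows. Freezing the trimming restores convergence. Under the same conditions the trimmed profile least squares estimator, which has served as a theoretical substitute for the iteration, is not root-$n$ consistent.

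*Key words and phrases:* Adaptive varying-coefficient model, backfitting, fixed point, index parameter, Lévy process, Poisson hyperplane process, trimming.

## 1. Introduction

The adaptive varying-coefficient linear model of Fan, Yao and Cai (2003) is

$$Y_t=\mathbb X_t^\top g_0(\alpha_0^\top X_t)+\varepsilon_t. \tag{1.1}$$

Here $X_t\in\mathbb R^d$ with $d\ge2$, and $\mathbb X_t=(1,X_{t,1},\ldots,X_{t,d-1})^\top$. The function $g_0:\mathbb R\to\mathbb R^d$ and the unit vector $\alpha_0$ are unknown, and $\alpha_{0d}\neq0$. The model is fitted by alternating a local linear fit of $g_0$ with a least squares update of the index. Both steps use only the observations whose current index value lies in an interval $[-L,L]$.

Lu, Tjøstheim and Yao (2007) pointed out that the iterative definition is a basic obstacle to asymptotic theory. They studied the minimiser of a trimmed profile criterion instead, and regarded the iteration as a way to approximate it. This leaves a prior question: does the iteration have a limit at all?

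Earlier theory suggests that it should. Dominitz and Sherman (2005) and Andresen and Spokoiny (2016) proved convergence of semiparametric iterations under contraction or smoothness conditions. Xia (2006) analysed single-index iterations, and Van Keilegom and Carroll (2007) compared backfitting with profiling, both to an accuracy of $o_P(n^{-1/2})$. For index-dependent trimming, Delecroix, Hristache and Patilea (2006) and Hristache, Li and Patilea (2016) gave schemes that are asymptotically equivalent to a fixed trimming. On the other hand, iterations for discontinuous estimating equations can oscillate, as Buckley and James (1979) observed in censored regression. We know of no limit theorem for the probability of such a failure.

We show that the existence of a fixed point is decided on the scale $1/n$, and remains random however large the sample is. An observation near the edge of the trimming region may be pushed out when it is used in the fit, and pulled back in when it is not. It may equally confirm both decisions, which creates a second fixed point. Under the conditions of Section 3.1 these effects balance exactly: the number of fixed points near $\alpha_0$ has a non-degenerate limit law with mean one. For $d=2$, the limiting probability of having no fixed point is the return probability of a Lévy process.

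The failure does no first-order statistical harm, because all late iterates share one root-$n$ normal limit. The profile minimiser does not share it. These results are local, and they concern regressors that may be serially dependent but are independent of the errors. Lagged responses are not covered.

The main technical difficulty is that the estimator fluctuates on the scale $n^{-1/2}$ and depends on the very observations whose positions are needed to accuracy $o(n^{-1})$. We make the true index slightly random and solve the estimating equation for the true index rather than for the estimate. A change of variables then reduces the problem to the edge observations seen from a deterministic point. This counting device is of Kac–Rice type; see Azaïs and Wschebor (2009).

Section 2 describes the iteration and Section 3 states the results. Section 4 gives two lemmas, from which the results are derived in Section 5. The calculations for the local linear fit are in the Appendix.

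## 2. Estimation Procedure

Let the columns of the $d\times(d-1)$ matrix $Q$ be an orthonormal basis of $\alpha_0^\perp$. Parametrise unit vectors near $\alpha_0$ by $\alpha(\theta)=(1-|\theta|^2)^{1/2}\alpha_0+Q\theta$, and put

$$Z_t(\theta)=\alpha(\theta)^\top X_t,\qquad Z_t=Z_t(0),\qquad U_t=Q^\top X_t,\qquad \omega_t(\theta)=I\{|Z_t(\theta)|\le L\}.$$

Write $\omega(\theta)=(\omega_1(\theta),\ldots,\omega_n(\theta))$. Let $K$ be a kernel, $h$ a bandwidth, and $B_n=\{\theta:|\theta|\le r_n\}$. Given $\theta\in B_n$ and weights $\omega\in[0,1]^n$, one round has two steps.

1. For each $z$, let $(\widehat g(z),\widehat c(z))$ minimise over $(g,c)\in\mathbb R^{2d}$
$$\sum_{t=1}^n\omega_t\big[Y_t-\mathbb X_t^\top\{g+c(Z_t(\theta)-z)\}\big]^2K\Big(\frac{Z_t(\theta)-z}{h}\Big). \tag{2.1}$$

2. Let $T(\theta,\omega)$ minimise over $\vartheta\in B_n$
$$\sum_{t=1}^n\omega_t\big\{Y_t-\mathbb X_t^\top\widehat g(Z_t(\vartheta))\big\}^2. \tag{2.2}$$

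Backfitting iterates the map $T_n(\theta)=T(\theta,\omega(\theta))$. Let $N_n$ be the number of its fixed points in $B_n$.

This is the procedure (2.3)–(2.5) of Lu, Tjøstheim and Yao (2007), restricted to $B_n$. Some restriction is needed, since $\widehat g(z)$ does not exist for $|z|\ge L+h$. Their profile criterion is $R_n(\theta)/n$, where $R_n(\theta)$ is the value of (2.2) at $\vartheta=\theta$ and $\omega=\omega(\theta)$.

## 3. Main Results

### 3.1. Regularity conditions and notation

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

(C1) (Regressors) The process $\{X_t\}$ is strictly stationary, bounded and β-mixing, with $\beta(k)\le Ce^{-ck}$. The densities of $(Z_0(\theta),Z_k(\theta))$ exist and are bounded uniformly in $k\ge1$ and in $\theta$ near zero.

(C2) (Design density) The pair $(Z_t,U_t)$ has a bounded density $p(z,u)$, which is continuous at $(\pm L,u)$ for almost every $u$. For $z,z'$ in a neighbourhood of $[-L,L]$,
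$$f(z):=\int p(z,u)\,du>0,\qquad \int|p(z,u)-p(z',u)|\,du\le C|z-z'|.$$

(C3) (Errors) The $\varepsilon_t$ are i.i.d. and independent of $\{X_t\}$. They have mean zero, variance $\sigma^2$, finite moments of all orders, and a density with finite Fisher information for location.

(C4) (Coefficients) The function $g_0$ has four continuous derivatives. The affine function $x\mapsto(1,x_1,\ldots,x_{d-1})\dot g_0(L)$ is not constant on the hyperplane $\alpha_0^\top x=L$.

(C5) (Kernel) The kernel $K$ is a symmetric density with four continuous derivatives on $\mathbb R$, and is positive exactly on $(-1,1)$.

(C6) (Bandwidth and neighbourhood) $h\asymp n^{-\gamma}$ and $r_n=n^{-\delta}$, where $1/4<\gamma<1/3$ and $\gamma<\delta<1/2$.

**Remark 1.** Conditions (C1)–(C3) hold, for example, for i.i.d. regressors uniform on a centred ball of radius greater than $L$, with independent normal errors. The second part of (C4) says that the slopes vary at the trimming point. Because of (C5), trimming is the only source of non-smoothness.

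Conditional laws given $Z_t=z$ are computed from $p$. Define

$$D_t=\{\mathbb X_t^\top\dot g_0(Z_t)\}U_t,\quad G(z)=f(z)E(\mathbb X_t\mathbb X_t^\top|Z_t=z),\quad M(z)=f(z)E(D_t\mathbb X_t^\top|Z_t=z).$$

Near $[-L,L]$ the functions $G$ and $M$ are Lipschitz, and $G$ is positive definite. Put

$$\bar D_t=M(Z_t)G(Z_t)^{-1}\mathbb X_t,\qquad V_t=D_t-\bar D_t,$$

$$A=E\{\omega_t(0)D_tD_t^\top\},\qquad \Gamma=E\{\omega_t(0)V_tV_t^\top\},\qquad \theta_n^*=(n\Gamma)^{-1}\sum_{t=1}^n\omega_t(0)\varepsilon_tV_t.$$

Then $A-\Gamma=E\{\omega_t(0)\bar D_t\bar D_t^\top\}$ is non-negative definite. The matrix $\Gamma$ is positive definite. Indeed, for $b\ne0$ and $Z_t$ near $L$, (C4) makes $b^\top D_t$ a polynomial of degree exactly two in $U_t$, while $b^\top\bar D_t$ is affine.

An edge observation has a different influence from an interior one. With $\mu_j(v)=\int_{-1}^vx^jK(x)\,dx$, let

$$\kappa=\int_0^1\frac{\mu_2(v)-v\mu_1(v)}{\mu_0(v)\mu_2(v)-\mu_1(v)^2}K(v)\,dv,\qquad W_t=D_t-\kappa\bar D_t.$$

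Define the finite measure

$$\Lambda(\cdot)=\sum_{e=\pm1}f(eL)\,P\{(eU_t,\varepsilon_tW_t)\in\cdot\mid Z_t=eL\}.$$

Let $\{(x_i,a_i,\zeta_i)\}$ be a Poisson process on $\mathbb R\times\mathbb R^{d-1}\times\mathbb R^{d-1}$ with intensity $dx\,\Lambda(da,d\zeta)$, and set

$$\mathcal F(\lambda)=-\Gamma\lambda+\sum_i\zeta_i\big\{I(x_i+a_i^\top\lambda\le0)-I(x_i\le0)\big\},\qquad\lambda\in\mathbb R^{d-1}. \tag{3.1}$$

Let $N^\circ$ be the number of zeros of $\mathcal F$, including $\lambda=0$. Lemma 4.2 shows that it is almost surely finite.

### 3.2. Asymptotic properties

We first describe the iterates, and then their failure to converge.

**Theorem 3.1.** *Let (C1)–(C6) hold and let $k_n/\log n\to\infty$. With probability tending to one, $T_n$ is well defined on $B_n$. Moreover, the following hold.*

(i) *We have $\sqrt n\,\theta_n^*\xrightarrow{D}N(0,\sigma^2\Gamma^{-1})$ and*
$$\sup_{\theta\in B_n}\sup_{k\ge k_n}|T_n^k(\theta)-\theta_n^*|=o_P(n^{-1/2}).$$

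(ii) *For every $\epsilon>0$, the set $\{T_n^k(\theta):\theta\in B_n,\ k\ge k_n\}$ has diameter $O_P(n^{\epsilon-1})$.*

(iii) *Let $\widetilde\theta=O_P(n^{-1/2})$ be any data-dependent point of $B_n$. With probability tending to one, the frozen map $T(\cdot,\omega(\widetilde\theta))$ is a contraction of $B_n$ in the norm $|x|_A=(x^\top Ax)^{1/2}$. Its fixed point is $\theta_n^*+o_P(n^{-1/2})$.*

**Theorem 3.2.** *Under (C1)–(C6), $N_n\xrightarrow{D}N$, where*

$$P(N=k)=\frac{P(N^\circ=k)}{k}\quad(k\ge1),\qquad q:=P(N=0)=1-E\Big(\frac1{N^\circ}\Big). \tag{3.2}$$

*We have $EN=1$ and $0<q<1$. Furthermore,*

$$P\big\{\text{there is no }\theta\in B_n\text{ for which }T_n^k(\theta)\text{ converges as }k\to\infty\big\}\to q. \tag{3.3}$$

**Theorem 3.3.** *Let (C1)–(C6) hold with $d=2$. Then*

$$P(N=k)=(1-q)^2q^{k-1},\qquad k\ge1.$$

*If the errors are also symmetric, then*

$$\frac q{1-q}=\frac\Gamma\pi\int_0^\infty\frac{\psi(\xi)}{\psi(\xi)^2+\Gamma^2\xi^2}\,d\xi, \tag{3.4}$$

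*where*

$$\psi(\xi)=\sum_{z=\pm L}f(z)E\big[|U_t|\{1-\cos(\xi\varepsilon_tW_t)\}\,\big|\,Z_t=z\big].$$

*In that case, let $\sigma$ vary with the law of $\varepsilon_t/\sigma$ and everything else fixed. Then $q\to1/2$ as $\sigma\to\infty$, and*

$$q\sim\frac{E|\varepsilon_t|}{2\Gamma}\sum_{z=\pm L}f(z)E(|U_tW_t|\mid Z_t=z)\qquad\text{as }\sigma\to0.$$

**Theorem 3.4.** *Under (C1)–(C6), for every $\delta'>1/3$,*

$$P\Big\{\inf_{|\theta|\le n^{-\delta'}}R_n(\theta)>\inf_{|\theta|\le n^{-1/3}}R_n(\theta)\Big\}\to1.$$

*Hence no minimiser of $R_n$ over a set containing $\{|\theta|\le n^{-1/3}\}$ is root-$n$ consistent.*

**Remark 2.** The proof of Theorem 3.2 counts the roots in $B_n$ of the first-order condition for Step 2 at $\vartheta=\theta$. Damping the update, or replacing Step 2 by a Newton step, leaves these roots unchanged. Two things do work. By Theorem 3.1(ii), one may stop when successive iterates are within $n^{\epsilon-1}$ of each other. By Theorem 3.1(iii), one may freeze the weights at a late iterate.

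**Remark 3.** Theorem 3.4 differs from the root-$n$ conclusion of Theorem 3.2 in Lu, Tjøstheim and Yao (2007). Their proof sets the derivative of the trimming function to zero (Supplement, Section A.1), which omits the jumps of $R_n$. These jumps produce the sharp-edge effect of Kim and Pollard (1990). Under our conditions, their normal limit belongs to the iterates.

## 4. Two Basic Lemmas

For a family of random variables, write $\xi\prec b$ if $P\{\sup(|\xi|/b)>n^\epsilon\}\to0$ for every $\epsilon>0$, the supremum being over the family. Write $o^*(1)$ for a family whose supremum is $O_P(n^{-c})$ for some $c>0$.

We use two standard bounds. For at most $n^C$ uniformly bounded functions $\varphi$,

$$\sum_t\{\varphi(X_t)-E\varphi(X_t)\}\prec1+\{nE\varphi(X_t)^2\}^{1/2}. \tag{4.1}$$

To see this, split the times into residue classes modulo $\lceil\log^2n\rceil$. By the coupling lemma of Berbee (1979), each class can be replaced by an i.i.d. sample, with total error probability at most $n\beta(\lceil\log^2n\rceil)\to0$. Then apply Bernstein's inequality.

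For at most $n^C$ arrays of coefficients that depend only on the regressors,

$$\sum_tc_t\varepsilon_t\prec\Big(\sum_tc_t^2\Big)^{1/2},\qquad \sum_{t,s}c_{ts}\varepsilon_t\varepsilon_s-\sigma^2\sum_tc_{tt}\prec\Big(\sum_{t,s}c_{ts}^2\Big)^{1/2}. \tag{4.2}$$

This follows from Markov's inequality, since every conditional $L^r$ norm of a left side is at most a constant times its right side (Whittle (1960)). By discretisation, (4.1) and (4.2) extend, up to negligible errors, to families that are $n^C$-Lipschitz in a bounded finite-dimensional parameter.

### 4.1. Expansion lemma

Call the vectors $\omega(\theta)$, $\theta\in B_n$, *patterns*. They are cut out by $2n$ hyperplanes in the space of $\alpha$, so there are $O(n^d)$ of them. Let $\Omega$ be the union of the segments joining pairs of patterns. All members of $\Omega$ agree outside the shell

$$\mathcal S=\{s:\big||Z_s|-L\big|\le Cr_n\}.$$

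For $\tau\in B_n$, let $Y_t^\tau=\mathbb X_t^\top g_0(Z_t(\tau))+\varepsilon_t$. These are the responses under the true index $\alpha(\tau)$. Compute $\widehat g$ from (2.1) with these responses, and put

$$\widehat e_t=Y_t^\tau-\mathbb X_t^\top\widehat g(Z_t(\vartheta)),\qquad \widehat D_t=-\partial_\vartheta\widehat e_t,\qquad \Psi(\vartheta,\theta,\tau,\omega)=\sum_t\omega_t\widehat e_t\widehat D_t.$$

The gradient of (2.2) is $-2\Psi$.

**Lemma 4.1.** *Under (C1)–(C6), with probability tending to one, $\Psi$ is well defined and continuously differentiable on $B_n^3\times\Omega$. Uniformly on this set and in $s\in\mathcal S$,*

$$n^{-1}\partial_\vartheta\Psi=-A+o^*(1),\quad n^{-1}\partial_\theta\Psi=A-\Gamma+o^*(1),\quad n^{-1}\partial_\tau\Psi=\Gamma+o^*(1), \tag{4.3}$$

$$\partial_{\omega_s}\Psi=\varepsilon_sW_s+o^*(1). \tag{4.4}$$

*Also,*

$$\Psi(0,0,0,\omega(0))=n\Gamma\theta_n^*+o_P(\sqrt n). \tag{4.5}$$

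The proof is in the Appendix. We record three consequences.

First, let $J(\theta,\theta')=\sum_s\{\omega_s(\theta')-\omega_s(\theta)\}\varepsilon_sW_s$. A term is non-zero only if $\big||Z_s(\theta)|-L\big|\le C|\theta'-\theta|$. Rounding $\theta$ and $|\theta'-\theta|$ to grids of mesh $1/n$ and using (4.1), we see that the number of such terms is $\prec1+n|\theta'-\theta|$. By (4.2) and (4.4), uniformly in all arguments,

$$\begin{aligned}\Psi(\cdot,\omega(\theta'))-\Psi(\cdot,\omega(\theta))&=J(\theta,\theta')+o^*(1)(1+n|\theta'-\theta|),\\ J(\theta,\theta')&\prec(1+n|\theta'-\theta|)^{1/2}.\end{aligned} \tag{4.6}$$

For each $\epsilon>0$, the left side of the first line is therefore bounded, with probability tending to one, by

$$n^\epsilon+o^*(1)\,n|\theta'-\theta|. \tag{4.7}$$

Second, put $F(\theta,\tau)=\Psi(\theta,\theta,\tau,\omega(\theta))$. Uniformly on $B_n^2$,

$$F(\theta,\tau)=n\Gamma(\theta_n^*+\tau-\theta)+o_P(\sqrt n)+o^*(1)\,n(|\theta|+|\tau|). \tag{4.8}$$

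Third, for $|\theta|\le r_n/2$ the map $\tau\mapsto\tau-(n\Gamma)^{-1}F(\theta,\tau)$ is a contraction of $B_n$ into itself, by (4.3) and (4.8). Thus there is a unique $\tau(\theta)\in B_n$ with $F(\theta,\tau(\theta))=0$. Uniformly in such $\theta$,

$$\tau(\theta)=\theta-\theta_n^*+o_P(n^{-1/2})+o^*(1)|\theta|. \tag{4.9}$$

Here and below we work on events whose probability tends to one. Let $N_n(\tau)$ be the number of zeros of $F(\cdot,\tau)$ in $B_n$.

### 4.2. Local limit lemma

**Lemma 4.2.** *Under (C1)–(C6), $N^\circ<\infty$ almost surely. For fixed $v\in\mathbb R^{d-1}$ and $\theta_n=v/\sqrt n$,*

$$\big(N_n(\tau(\theta_n)),\ \sqrt n\,\theta_n^*\big)\xrightarrow{D}(N^\circ,\Xi),$$

*where $\Xi\sim N(0,\sigma^2\Gamma^{-1})$ is independent of $N^\circ$.*

**Proof.** Put $F_n(\lambda)=F(\theta_n+\lambda/n,\tau(\theta_n))$ and $J_n(\lambda)=J(\theta_n,\theta_n+\lambda/n)$, for $\theta_n+\lambda/n\in B_n$. Since $F_n(0)=0$, (4.3) and (4.6) give

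$$F_n(\lambda)=-\Gamma\lambda+J_n(\lambda)+o^*(1)(1+|\lambda|). \tag{4.10}$$

*Localisation.* For a VC class $\mathcal C$, fixed points $y_s$ and constants $c_s$,

$$E\sup_{H\in\mathcal C}\Big|\sum_sc_s\varepsilon_sI(y_s\in H)\Big|\le C\sigma\Big(\sum_sc_s^2\Big)^{1/2}.$$

This is symmetrisation followed by chaining; see van der Vaart and Wellner (1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). Apply it to slabs, conditionally on the regressors. Only observations with $\big||Z_s(\theta_n)|-L\big|\le CR/n$ contribute when $|\lambda|\le R$, so

$$E\sup_{|\lambda|\le R}|J_n(\lambda)|\le C\sqrt R.$$

Use Markov's inequality on dyadic annuli, together with (4.10). The probability that $F_n$ has a zero with $|\lambda|>R\ge1$ is then at most $CR^{-1/2}+o(1)$. The same argument gives the bound $CR^{-1/2}$ for $\mathcal F$. A bounded ball meets finitely many hyperplanes in (3.1), and each sign vector gives at most one zero. Hence $N^\circ<\infty$.

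*The edge observations.* Consider the points

$$\big(n\{|Z_s(\theta_n)|-L\},\ \operatorname{sgn}(Z_s(\theta_n))U_s,\ \varepsilon_sW_s\big),\qquad s\in\mathcal S. \tag{4.11}$$

Since $Z_s(\theta_n)=(1-|\theta_n|^2)^{1/2}Z_s+\theta_n^\top U_s$, a change of variable and (C2) show that their intensity converges to $dx\,\Lambda(da,d\zeta)$ on bounded $x$-intervals.

Divide time into blocks of length $\lceil\log^3n\rceil$ separated by gaps of length $\lceil\log^2n\rceil$. On a bounded $x$-interval, the expected number of points from the gaps is $O(1/\log n)$. By (C1), the probability that some block contributes two points is $O(n^{-1}\log^3n)$. Berbee's coupling makes the blocks independent. The Poisson limit theorem for null arrays (Kallenberg (2002, Theorem 16.18)) shows that (4.11) converges to the Poisson process in (3.1).

Removing the terms with $s\in\mathcal S$ changes $\sqrt n\theta_n^*$ by $o_P(1)$. Given the regressors and the errors in $\mathcal S$, the remaining sum is asymptotically $N(0,\sigma^2\Gamma^{-1})$ by Lindeberg's theorem. So the convergence is joint, with independent limits.

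*The zeros.* For a finite set $\mathcal I$ of Poisson points, let

$$\lambda_{\mathcal I}=\Gamma^{-1}\sum_{i\in\mathcal I}\operatorname{sgn}(x_i)\zeta_i.$$

Call $\mathcal I$ *consistent* if it is exactly the set of indicators in (3.1) that change between $0$ and $\lambda_{\mathcal I}$. The zeros of $\mathcal F$ correspond bijectively to the consistent sets. Since $\lambda_{\mathcal I}$ depends on the $x_i$ only through their signs, almost surely no $\lambda_{\mathcal I}$ lies on any of the hyperplanes. For all but countably many $R$, almost surely none has norm $R$.

Fix such an $R$. By Skorokhod's representation, we may suppose that the finitely many relevant points (4.11) converge, and that the remainders in (4.3) and (4.10) tend to zero. If $x_s$ and $a_s$ are the first two entries of (4.11), then for $|\lambda|\le R$,

$$\omega_s(\theta_n+\lambda/n)=I\{x_s+a_s^\top\lambda+o(1)\le0\}.$$

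Suppose $\mathcal I$ is consistent and $|\lambda_{\mathcal I}|<R$. The pattern is eventually constant on a fixed small ball around $\lambda_{\mathcal I}$. There $F_n$ has derivative $-\Gamma+o(1)$, and $F_n(\lambda_{\mathcal I})\to0$. So $F_n$ has exactly one zero in that ball.

Conversely, by (4.10), any zero of $F_n$ with $|\lambda|\le R$ is within $o(1)$ of $\lambda_{\mathcal I}$, where $\mathcal I$ is its own set of changed weights. As $\lambda_{\mathcal I}$ is off the hyperplanes, $\mathcal I$ must be consistent once $n$ is large. The two numbers of zeros in $\{|\lambda|\le R\}$ therefore agree eventually. Letting $R\to\infty$ finishes the proof. ∎

## 5. Proofs of the Main Results

### 5.1. Proof of Theorem 3.1

By (4.3), (2.2) is strictly convex on $B_n$, so $T$ is well defined. Let $\vartheta=T(\theta,\omega)$ and $\vartheta'=T(\theta',\omega')$ for two patterns $\omega$ and $\omega'$. Adding their first-order inequalities gives

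$$(\vartheta'-\vartheta)^\top\{\Psi(\vartheta',\theta',0,\omega')-\Psi(\vartheta,\theta,0,\omega)\}\ge0.$$

Now $0\le A-\Gamma\le\varrho_0A$ for some $\varrho_0<1$. Fix $\varrho_0<\varrho_1<\varrho<1$. Then (4.3) yields

$$|\vartheta'-\vartheta|_A\le\varrho_1|\theta'-\theta|_A+Cn^{-1}|\Psi(\vartheta,\theta,0,\omega')-\Psi(\vartheta,\theta,0,\omega)|.$$

Each frozen map is thus a contraction. By (4.7), also

$$|T_n(\theta')-T_n(\theta)|_A\le\varrho|\theta'-\theta|_A+Cn^{\epsilon-1}. \tag{5.1}$$

Iterating (5.1) bounds the diameter of $T_n^{k_n}(B_n)$ by $C\varrho^{k_n}+Cn^{\epsilon-1}$. This set contains all later iterates, which proves (ii).

For $\widetilde\theta=O_P(n^{-1/2})$, (4.3), (4.5) and (4.7) give $\Psi(\theta_n^*,\theta_n^*,0,\omega(\widetilde\theta))=o_P(\sqrt n)$. Strong convexity then implies

$$T(\theta_n^*,\omega(\widetilde\theta))=\theta_n^*+o_P(n^{-1/2}).$$

Together with the contraction property, this proves (iii). Taking $\widetilde\theta=\theta_n^*$ and iterating (5.1) with $\epsilon<1/2$ gives the uniform bound in (i). The normal limit is contained in Lemma 4.2. ∎

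### 5.2. Proof of Theorem 3.2

By Theorem 3.1(i), all fixed points of $T_n$ are interior to $B_n$. By convexity they are exactly the zeros of $F(\cdot,0)$. Hence $P\{N_n=N_n(0)\}\to1$.

*A random true index.* Let $P_\tau$ be the law of $\{(X_t,Y_t^\tau)\}_{t\le n}$. Given the regressors, $Y_t^\tau$ is a shift of $Y_t$ by $O(|\tau|)$. Finite Fisher information bounds the squared Hellinger distance between $P_\tau$ and $P_0$ by $Cn|\tau|^2$.

Fix $\epsilon\in(0,1)$ and a Lipschitz probability density $\phi$ supported by $\{|v|\le\epsilon\}$. Put $\phi_n(\tau)=n^{(d-1)/2}\phi(\sqrt n\tau)$. For every event $H$ determined by the data,

$$\Big|P_0(H)-\int P_\tau(H)\phi_n(\tau)\,d\tau\Big|\le C\epsilon. \tag{5.2}$$

*Change of variables.* Let $\mathcal H$ be the set of $\theta\in B_n$ with $|Z_t(\theta)|=L$ for some $t\le n$. It is closed and has Lebesgue measure zero. By (4.3), two solutions $(\theta,\tau)$ and $(\theta',\tau')$ of $\Psi(\theta,\theta,\tau,\omega)=0$ with the same pattern satisfy $|\tau'-\tau|\le C|\theta'-\theta|$. Therefore

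$$\mathcal N=\{\tau\in B_n:\Psi(\theta,\theta,\tau,\omega)=0\text{ for some }\theta\in\mathcal H\text{ and some pattern }\omega\}$$

is a finite union of Lipschitz images of null sets, and is null.

Off $\mathcal H$, the function $\tau(\theta)$ is continuously differentiable, with Jacobian matrix $I+o^*(1)$ by (4.3). For $|\tau|\le n^{-1/2}$, (4.8) shows that all zeros of $F(\cdot,\tau)$ satisfy $|\theta|<r_n/2$. Thus $N_n(\tau)$ is the number of preimages of $\tau$ under $\tau(\cdot)$. For bounded $\chi\ge0$, the area formula gives

$$\begin{aligned}\int N_n(\tau)\chi\{N_n(\tau)\}\phi_n(\tau)\,d\tau&=\int\chi\{N_n(\tau(\theta))\}\,\phi_n(\tau(\theta))\,|\det\partial_\theta\tau(\theta)|\,d\theta\\&=\int\chi\{N_n(\tau(\theta))\}\,\phi_n(\theta-\theta_n^*)\,d\theta+o_P(1).\end{aligned} \tag{5.3}$$

The $\theta$-integrals are over $|\theta|\le r_n/2$. For the second equality, note from (4.9) that the two integrands vanish outside a ball of radius $O_P(n^{-1/2})$, and differ there by $o_P(n^{(d-1)/2})$.

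Take $\chi(j)=I(j=k)/k$ with $k\ge1$. The first and last integrals in (5.3) lie in $[0,1]$, so we may take expectations. Substituting $\theta=v/\sqrt n$,

$$\int P\{N_n(\tau)=k\}\phi_n(\tau)\,d\tau=\frac1k\int E\big[I\{N_n(\tau(v/\sqrt n))=k\}\,\phi(v-\sqrt n\theta_n^*)\big]dv+o(1).$$

The region $|v|>R$ contributes at most $P(\sqrt n|\theta_n^*|>R-1)$. By Lemma 4.2 and dominated convergence, the right side tends to $P(N^\circ=k)/k$. This limit does not depend on $\epsilon$, so (5.2) gives

$$P(N_n=k)\to P(N^\circ=k)/k.$$

With $\chi=1$, (5.3) gives $\int N_n(\tau)\phi_n(\tau)\,d\tau=1+o_P(1)$. Markov's inequality in $\tau$ and (5.2) then show that $\limsup_nP(N_n>k)\le1/k$. So $N_n$ is tight, and (3.2) follows. Clearly $EN=\sum_kP(N^\circ=k)=1$, and $q<1$.

*Positivity of $q$.* On $Z_t=L$, the function $U_t^\top\Gamma^{-1}W_t$ is a polynomial in $U_t$. By (C4), its cubic part is $(b^\top U_t)U_t^\top\Gamma^{-1}U_t$ with $b\ne0$, so it is almost surely non-zero. As $\varepsilon_t$ takes both signs, $\Lambda\{a^\top\Gamma^{-1}\zeta<0\}>0$.

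Let $C_0$ bound $|U_t|$. With positive probability, some Poisson point satisfies $|x_i|<-a_i^\top\Gamma^{-1}\zeta_i$, while all others satisfy $|x_j|>C_0|\Gamma^{-1}\zeta_i|$. The set $\{i\}$ is then consistent, and $N^\circ\ge2$. Hence $q\ge P(N^\circ\ge2)/2>0$.

*Proof of (3.3).* If $N_n\ge1$, a constant orbit exists. Conversely, suppose an orbit converges to $\bar\theta$, which is interior to $B_n$ by Theorem 3.1(i). Some pattern $\omega$ occurs infinitely often along the orbit, so $\Psi(\bar\theta,\bar\theta,0,\omega)=0$. If $\bar\theta\notin\mathcal H$, then $\omega=\omega(\bar\theta)$ and $\bar\theta$ is a fixed point. Otherwise $0\in\mathcal N$.

The statement $\tau\in\mathcal N$ is a fixed property of the data $\{(X_t,Y_t^\tau)\}$, and $\mathcal N$ is null with probability tending to one. So (5.2) gives $P(0\in\mathcal N)\to0$. The event in (3.3) thus differs from $\{N_n=0\}$ by an event of vanishing probability. ∎

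### 5.3. Proof of Theorem 3.3

When $d=2$, the $i$th indicator in (3.1) changes at $\lambda=-x_i/a_i$. Hence $\{-\mathcal F(\lambda)\}_{\lambda\ge0}$ and $\{\mathcal F(-\lambda)\}_{\lambda\ge0}$ are, apart from their values at jump times, independent copies of one Lévy process. It has drift $\Gamma$ and the finite jump measure

$$\nu(\cdot)=\int|a|\,I\{\operatorname{sgn}(a)\zeta\in\cdot\}\,\Lambda(da,d\zeta).$$

Let $q'$ be its probability of returning to zero. By the strong Markov property, $N^\circ-1$ is the sum of two independent geometric variables, each with mean $q'/(1-q')$. Thus

$$P(N^\circ=k)=k(1-q')^2q'^{\,k-1}.$$

By (3.2), $q=q'$ and $N$ has the stated law. This identity is a continuous analogue of the relation between the range and the escape probability of a random walk (Spitzer (1964)).

Now let the errors be symmetric, so that $\nu$ is symmetric and $\psi(\xi)=\int(1-\cos\xi y)\,\nu(dy)$. We count returns by the classical resolvent method; see Bertoin (1996, Chapter II). Let $\mu=\nu(\mathbb R)$. For $\epsilon>0$, let $m_\epsilon(y)$ be the expected sum of $e^{-\epsilon\lambda}$ over the times $\lambda$, after the first jump, at which the process equals $y$.

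Let $\Sigma_k$ be the sum of the first $k$ jumps, and $\lambda_k=(y-\Sigma_k)_+/\Gamma$. Then

$$m_\epsilon(y)=\sum_{k\ge1}E\big\{e^{-(\epsilon+\mu)\lambda_k}(\mu\lambda_k)^k/k!\big\}.$$

The $k$th term is continuous in $y$ and at most $\{\mu/(\epsilon+\mu)\}^k$, so $m_\epsilon$ is continuous. The paths have slope $\Gamma$ between jumps, and therefore

$$\int e^{i\xi y}m_\epsilon(y)\,dy=\frac\Gamma{\epsilon+\psi(\xi)-i\Gamma\xi}-\frac\Gamma{\epsilon+\mu-i\Gamma\xi}.$$

This is integrable in $\xi$. Fourier inversion gives

$$m_\epsilon(0)=\frac\Gamma\pi\int_0^\infty\frac{\epsilon+\psi(\xi)}{\{\epsilon+\psi(\xi)\}^2+\Gamma^2\xi^2}\,d\xi-\frac12.$$

Let $\epsilon\downarrow0$. The part with numerator $\epsilon$ tends to $1/2$, by the substitution $\xi=\epsilon x$ and the bound $\psi(\xi)\le C\xi^2$. The part with numerator $\psi$ increases to the right side of (3.4). Since $m_\epsilon(0)\uparrow q/(1-q)$, (3.4) follows.

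Finally, let $\psi_1$ be $\psi$ at $\sigma=1$, and let $b=\Gamma/\sigma$. By scaling,

$$\frac q{1-q}=\frac b\pi\int_0^\infty\frac{\psi_1(\xi)}{\psi_1(\xi)^2+b^2\xi^2}\,d\xi.$$

The non-zero jumps have a density and a finite variance. So $\psi_1(\xi)/\xi^2$ on $(0,1]$, and $\psi_1(\xi)$ on $[1,\infty)$, are bounded away from zero and infinity, with positive limits at $0$ and $\infty$ respectively. Substitute $\xi=bx$ on the first range and $\xi=x/b$ on the second. By dominated convergence, each range contributes $1/2$ as $b\to0$. Thus $q\to1/2$.

As $b\to\infty$, the right side is asymptotic to $(\pi b)^{-1}\int_0^\infty\psi_1(\xi)\xi^{-2}d\xi$. The last assertion follows from $\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi=\pi|y|/2$. ∎

### 5.4. Proof of Theorem 3.4

The statement does not involve $r_n$, so we may choose $1/3<\delta<\min(\delta',1-2\gamma)$. Put $b_n=(nr_n)^{1/2}$. Then $nr_n^2+h^{-1}\le Cn^{-c}b_n$. By (A.7) in the Appendix, uniformly on $B_n$,

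$$R_n(\theta)-R_n(0)=\mathcal E_n(\theta)+o_P(b_n),\qquad \mathcal E_n(\theta)=\sum_t\{\omega_t(\theta)-\omega_t(0)\}\varepsilon_t^2.$$

Let $\bar a=\int a\,d\Lambda$. The edges of the trimming region are $z=\pm L-\theta^\top u+O(|\theta|^2)$. Integrating $p$ between these edges and $\pm L$, and using (C2), we obtain

$$E\mathcal E_n(\theta)=-n\sigma^2\bar a^\top\theta+O(n|\theta|^2).$$

By (4.1), (4.2) and the grid argument for (4.6), $\mathcal E_n(\theta)-E\mathcal E_n(\theta)\prec(1+n|\theta|)^{1/2}$.

Suppose $\bar a\ne0$. Then $\mathcal E_n=o_P(nr_n)$ uniformly on $|\theta|\le n^{-\delta'}$, whereas

$$\mathcal E_n(r_n\bar a/|\bar a|)=-nr_n\{\sigma^2|\bar a|+o_P(1)\}.$$

This proves the assertion in that case.

Suppose $\bar a=0$. Then $\mathcal E_n=o_P(b_n)$ uniformly on $|\theta|\le n^{-\delta'}$. Fix a unit vector $e$, and consider $\mathcal E_n(vr_ne)/b_n$ for $0\le v\le1$. Its mean tends to zero. By (C1), the lag-$k$ covariances of the summands are $O\{\min(r_n^2,e^{-ck})\}$, and their sum over $k\ge1$ is $o(r_n)$. The covariance function therefore tends to

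$$\min(v,v')\,E\varepsilon_t^4\int|a^\top e|\,d\Lambda.$$

Use the blocks from the proof of Lemma 4.2. The gaps have negligible variance, and the third-moment Lyapunov ratio of the coupled blocks is $O(b_n^{-1}\log^6n)$. So the finite-dimensional laws converge to those of a non-degenerate Brownian motion. Its minimum over a sufficiently fine grid of $[0,1]$ is negative with probability arbitrarily close to one. The assertion follows. ∎

## Appendix

**Proof of Lemma 4.1.** Only observations with $|Z_t|\le L+Cr_n$ enter $\Psi$, and we restrict attention to them. All bounds are uniform in the parameters and in $|z|\le L+h/2$. The $O(\cdot)$ bounds hold on an event, determined by the regressors, whose probability tends to one. By (C4), (C5) and (A.2) below, the coefficients to which we apply (4.2) are $n^C$-Lipschitz in the continuous parameters.

*Step 1. The smoothing weights.* Put $v_s=(Z_s(\theta)-z)/h$, $\xi_s=(1,v_s)^\top\otimes\mathbb X_s$, and

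$$\Phi(z)=\frac1{nh}\sum_s\omega_sK(v_s)\xi_s\xi_s^\top,\qquad \mathbf L_s(z)=\frac1{nh}K(v_s)\Phi(z)^{-1}\xi_s.$$

Then $(\widehat g^\top,h\widehat c^\top)^\top=\sum_s\omega_s\mathbf L_sY_s^\tau$. Let $\ell_s$ consist of the first $d$ entries of $\mathbf L_s$.

By (4.1), every interval of length $h$ contains $O(nh)$ of the $Z_s$, and $|\mathcal S|=O(nr_n)$. For Lipschitz $\varphi$, and Lipschitz $\chi$ supported by $[-1,1]$,

$$\frac1{nh}\sum_s\omega_s\chi(v_s)\varphi(X_s)=f(z)E\{\varphi(X_t)|Z_t=z\}\int_{|z+hv|\le L}\chi(v)\,dv+O(h)+O(r_n/h). \tag{A.1}$$

For $\theta=0$ and $\omega=\omega(0)$ this holds without the last term, by (C2), (4.1) and $(nh)^{-1/2}\le Cn^{-c}h$. Changing $\theta$ and $\omega$ costs $O(r_n/h)$.

It follows that $\Phi(z)=S_z\otimes G(z)+o^*(1)$, where

$$S_z=\int_{|z+hv|\le L}(1,v)^\top(1,v)K(v)\,dv$$

is uniformly positive definite. Thus the fit exists. Derivatives of $\Phi$ of order $j\le3$ in $(z,\theta)$ are $O(h^{-j})$, so

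$$|\partial^j\mathbf L_s(z)|\le C(nh)^{-1}h^{-j}I(|Z_s-z|\le2h). \tag{A.2}$$

Also, with $K_z(v)=(1,0)S_z^{-1}(1,v)^\top K(v)$,

$$nh\,\ell_s(z)=K_z(v_s)G(z)^{-1}\mathbb X_s+o^*(1). \tag{A.3}$$

Let $H_{ts}=\mathbb X_t^\top\ell_s(Z_t(\vartheta))$ and $\kappa_n(x)=h^{-1}\int_{-L}^LK_z\{(x-z)/h\}\,dz$. Then

$$\sum_s\omega_sH_{ts}D_s=\bar D_t+o^*(1),\qquad \sum_t\omega_tH_{ts}D_t=\kappa_n(Z_s)\bar D_s+o^*(1). \tag{A.4}$$

The first relation follows from (A.1) and (A.3), since $K_z$ integrates to one over $|z+hv|\le L$. For the second, use (A.3) and apply the argument for (A.1) to the functions $z\mapsto K_z\{(x-z)/h\}$, indexed by $x$. They are bounded, are $C/h$-Lipschitz, and vanish for $|z-x|>h$.

The function $\kappa_n$ is bounded and $C/h$-Lipschitz. It equals $1$ on $|x|\le L-2h$, and $\kappa_n(\pm L)=\kappa$. Hence $\kappa_n(Z_s)=\kappa+o^*(1)$ for $s\in\mathcal S$.

*Step 2. The fit.* Put

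$$\eta_s=\mathbb X_s^\top\{g_0(Z_s(\tau))-g_0(Z_s(\theta))\},\qquad \rho_s(z)=\mathbb X_s^\top\{g_0(Z_s(\theta))-g_0(z)-hv_s\dot g_0(z)\}.$$

Then $\eta_s=O(r_n)$, $\partial_\tau\eta_s=D_s+O(r_n)$ and $\partial_\theta\eta_s=-D_s+O(r_n)$. For $|Z_s-z|\le2h$ and $j\le2$, we have $\partial^j\rho_s=O(h^{2-j})$. Since $\sum_s\omega_s\mathbf L_s\xi_s^\top=I$,

$$\Delta(z):=\begin{pmatrix}\widehat g(z)-g_0(z)\\h\{\widehat c(z)-\dot g_0(z)\}\end{pmatrix}=\sum_s\omega_s\mathbf L_s(z)\{\varepsilon_s+\eta_s+\rho_s(z)\}. \tag{A.5}$$

Let $d_n=(nh)^{-1/2}+r_n$. By (C6), $h^2=O(r_n)$ and $d_n/h=O(n^{-c})$. From (A.2) and (4.2), $\Delta\prec d_n$ and $\partial_z\Delta\prec d_n/h$. Differentiating (A.5) in $\theta$ and $\tau$, and using (A.4), we obtain

$$\widehat e_t-\varepsilon_t\prec d_n,\quad \widehat D_t=D_t+o^*(1),\quad \partial_\theta\widehat e_t=\bar D_t+o^*(1),\quad \partial_\tau\widehat e_t=V_t+o^*(1). \tag{A.6}$$

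*Step 3. Proof of (4.3).* For a derivative $\partial$ in $\vartheta$, $\theta$ or $\tau$,

$$\partial\Psi=\sum_t\omega_t\widehat D_t(\partial\widehat e_t)^\top+\sum_t\omega_t\widehat e_t\,\partial\widehat D_t.$$

By (A.6) and (4.1), the first sum divided by $n$ is $-A$, $A-\Gamma$ or $\Gamma$, respectively, up to $o^*(1)$.

By (A.2) and (A.5), each entry of $\partial\widehat D_t$ has the form $c_t+\sum_sc_{ts}\varepsilon_s$. The coefficients do not depend on the errors, and

$$|c_t|\le C/h,\qquad |c_{ts}|\le C(nh^3)^{-1}I(|Z_s-Z_t|\le3h).$$

In particular $\partial\widehat D_t\prec h^{-1}$. Write $\widehat e_t=\varepsilon_t+(\widehat e_t-\varepsilon_t)$ and use (4.2). The second sum is then

$$\prec\sqrt n/h+h^{-3}+h^{-5/2}+nd_n/h=O(n^{1-c}).$$

This proves (4.3).

*Step 4. Proof of (4.4).* Differentiating the normal equations gives $\partial_{\omega_s}\widehat g(z)=\ell_s(z)e_s(z)$, where

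$$e_s(z)=\varepsilon_s+\eta_s+\rho_s(z)-\xi_s^\top\Delta(z).$$

For $|Z_s-z|\le2h$, Step 2 gives $e_s-\varepsilon_s\prec d_n$ and $\partial_ze_s\prec d_n/h$. With the functions of $z$ evaluated at $Z_t(\vartheta)$,

$$\partial_{\omega_s}\Psi=\widehat e_s\widehat D_s-\sum_t\omega_tH_{ts}e_s\widehat D_t+\sum_t\omega_t\widehat e_t\,\mathbb X_t^\top\partial_z(\ell_se_s)\,\nabla Z_t(\vartheta).$$

Since $\max_t|\varepsilon_t|\prec1$, the first two terms equal $\varepsilon_s(D_s-\kappa\bar D_s)+o^*(1)$ by (A.4) and (A.6). Up to an error $\prec d_n/h$, the third is

$$\varepsilon_s\sum_t\omega_t\varepsilon_t\,(\mathbb X_t^\top\partial_z\ell_s)\,\nabla Z_t(\vartheta)\prec(nh^3)^{-1/2}.$$

This proves (4.4).

*Step 5. Proof of (4.5).* Take $\vartheta=\theta=\tau=0$ and $\omega=\omega(0)$, and keep only the retained observations. Fix a coordinate $i$. Let $D$ be the vector of the $D_{t,i}$, let $H=(H_{ts})$, and put $H'_{ts}=U_{t,i}\mathbb X_t^\top\partial_z\ell_s(Z_t)$. By (A.5),

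$$\Psi_i=\{(I-H)\varepsilon+b\}^\top(D+H'\varepsilon+b'),$$

where $b$ and $b'$ depend only on the regressors and have entries $O(h^2)$ and $O(h)$. By (A.2), the operator norms of $H$ and $H'$ are $O(1)$ and $O(h^{-1})$. The squared Frobenius norm of $H'$ is $O(h^{-3})$.

The constant term is $O(nh^2)=o(\sqrt n)$. The linear terms containing $b$ or $b'$ have conditional variance $O(nh^2)$. By (A.4), the $s$th entry of $(I-H)^\top D$ is $V_{s,i}+o^*(1)$, except for $O(nh)$ bounded entries. Hence

$$\varepsilon^\top(I-H)^\top D=\sum_s\omega_s(0)\varepsilon_sV_{s,i}+o_P(\sqrt n).$$

The quadratic term has conditional variance $O(h^{-3})=o(n)$. Its conditional mean is

$$\sigma^2\sum_t\Big(H'_{tt}-\sum_sH_{ts}H'_{ts}\Big).$$

By (A.2), the $O(nh)$ terms with $|Z_t|>L-h$ contribute $O(h^{-1})$. For $|z|\le L-h$, (A.1) without its last term gives $\Phi(z)=S_z\otimes G(z)+O(h)$ with $S_z$ diagonal. It also gives $h\partial_z\Phi(z)=O(h)$, because $\int\{v^jK(v)\}'dv=0$. Therefore

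$$nh\,\ell_s=K(v_s)G(z)^{-1}\mathbb X_s+O(h),\qquad nh^2\partial_z\ell_s=-K'(v_s)G(z)^{-1}\mathbb X_s+O(h).$$

Now $K'(0)=0$ and $\int KK'=0$. So, using (A.1) once more, both $H'_{tt}$ and $\sum_sH_{ts}H'_{ts}$ are $O\{(nh)^{-1}\}$ when $|Z_t|\le L-h$. The conditional mean is thus $O(h^{-1})=o(\sqrt n)$. This proves (4.5). ∎

**A bound for the profile criterion.** Take $\vartheta=\theta$, $\tau=0$ and $\omega=\omega(\theta)$. By (A.5), the vector of retained residuals is $\varepsilon-H\varepsilon+b$, where $b$ depends only on the regressors and has entries $O(r_n)$. By (A.2) and (4.2),

$$\varepsilon^\top b\prec\sqrt n\,r_n,\qquad \varepsilon^\top H\varepsilon\prec h^{-1},\qquad |H\varepsilon|^2\prec h^{-1}.$$

Expanding the sum of squares gives, uniformly on $B_n$,

$$R_n(\theta)-\sum_t\omega_t(\theta)\varepsilon_t^2\prec nr_n^2+h^{-1}. \tag{A.7}$$
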